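# Adam Damps Its Own Multipliers: Nonconvex Constrained Learning Without a Penalty Term

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that Adam, used to update Lagrange multipliers, stabilizes nonconvex constrained training by itself. It needs no penalty or extrapolation, and none of its hyperparameters must be matched to the curvature of the problem. Take any dual step size and any $\beta_1<\beta_2$, and train the model by SGD with a small enough step size $\eta$. On a compact, regular feasible set with exactly observed constraints, a run that starts feasible keeps its violation $O(\eta)$ forever and approaches KKT points at the rate of unconstrained SGD. With decaying primal steps, it converges locally to every regular constrained minimizer. Infeasible starts need no change for independent linear constraints, and a ramp of the constraint levels otherwise. The condition $\beta_1<\beta_2$ is sharp: for every $\beta_1\ge\beta_2$, Adam diverges on a one-dimensional problem. We also determine the cost of too small a dual step size $\alpha$. Under linear constraints and objective gradients of size $G\gg\alpha$, the worst-case violation is $\alpha\eta\,e^{\Theta(G/\alpha)}$.

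## 1 Introduction

Constrained deep models are usually trained by descending a Lagrangian in the model while a *dual optimizer* ascends it in the multipliers (Arrow et al., 1958). Plain ascent can fail, because the Lagrangian may curve downward at a constrained minimizer. The standard remedy is explicit damping, through a quadratic penalty or a proportional term. Its coefficient must exceed a threshold set by the unknown curvature.

Anonymous (2026) ask for a dual optimizer that, like Adam on the model, works across tasks at one configuration. They argue that Adam and RMSProp are not candidates, since normalization does not stabilize and momentum destabilizes. Their method, AdaMult, therefore includes explicit damping. Its threshold still depends on the curvature, and they leave open how to set it automatically.

We ask whether explicit damping is needed at all.

It is not. Adam's second moment lags behind its first, and the lag acts as a proportional term whose gain is inversely proportional to the constraint value. At a zero crossing of a constraint, this term dissipates energy at a logarithmically divergent rate. A bounded objective gradient can supply energy only at a bounded rate, so the dissipation eventually wins on every problem.

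**Contributions.**

1. We prove that dual Adam, at every dual step size and every $\beta_1<\beta_2$, keeps nonconvex equality and inequality constraints satisfied to within $O(\eta)$ against arbitrary bounded objective gradients (Theorem 1).
2. We prove that it finds KKT points at the rate of SGD and converges locally to every regular minimizer, with no damping threshold (Theorems 2 and 3).
3. We prove that $\beta_1<\beta_2$ is necessary, and give matching exponential bounds on the cost of too small a dual step size (Theorems 4 and 5).

**Related work.** The augmented Lagrangian method (Hestenes, 1969; Powell, 1969), PI control (Stooke et al., 2020; Sohrabi et al., 2024) and AdaMult stabilize a regular minimizer once their damping is large enough (Ramirez and Lacoste-Julien, 2026; Anonymous, 2026). Adaptive augmented Lagrangian methods adjust the penalty during the run (Bolte et al., 2018; Liu and O'Neill, 2026).

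Adam's lag term is known. It appears in the modified equations of Cattaneo et al. (2024) for minimization and of Feng et al. (2026) for games, and Fernández-Hernández et al. (2026) isolate it on intervals without sign changes. Lemma 1 is a discrete version of that expansion. Gemp and McWilliams (2019) observed that Adam behaves well on cyclic games, although Feng et al. (2026) prove it linearly unstable on bilinear ones. Damping that is singular at the set point has been designed deliberately in control (Ruderman, 2021). Our proofs borrow fluid limits from queueing theory (Dai, 1995) and Moreau envelopes from stochastic optimization (Davis and Drusvyatskiy, 2019; Davis et al., 2020).

The new step is to control the closed loop through its sign changes and projections, with many coupled constraints. To our knowledge, no earlier result shows that Adam or RMSProp ascent on the plain Lagrangian finds KKT points of nonconvex problems.

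## 2 Background

We study

$$\min_{\theta\in\mathbb R^d} f(\theta)\quad\text{s.t.}\quad c_i(\theta)\le0\ \ (i\in\mathcal I),\qquad c_i(\theta)=0\ \ (i\in\mathcal E),\tag{1}$$

where $c:\mathbb R^d\to\mathbb R^n$ is $C^2$ with Jacobian $J$. The feasible set is $\mathcal F$, and the Lagrangian is $\mathcal L(\theta,\lambda)=f(\theta)+\lambda^\top c(\theta)$. *LICQ* holds at a feasible point if the gradients of the equalities and active inequalities are linearly independent. A *regular minimizer* is a KKT point that satisfies LICQ, strict complementarity and the second-order sufficient condition.

*Dual Adam* feeds the constraint values $y_t=c(\theta_t)$ to Adam (Kingma and Ba, 2015), coordinate by coordinate. From $m_0=v_0=0$,

$$m_t=\beta_1m_{t-1}+(1-\beta_1)y_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)y_t^2,\tag{2a}$$

$$u_t=\frac{\hat m_t}{\sqrt{\hat v_t}+\epsilon},\qquad \lambda_{t+1}=\Pi(\lambda_t+\alpha u_t),\tag{2b}$$

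$$\theta_{t+1}=\theta_t-\eta_t\big(\xi_t+J(\theta_t)^\top\lambda_{t+1}\big).\tag{2c}$$

Here $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, $\alpha>0$, $\hat m_t=m_t/(1-\beta_1^t)$, $\hat v_t=v_t/(1-\beta_2^t)$ and $0/0=0$. The map $\Pi$ takes the positive part of the inequality multipliers, which start nonnegative. The vector $\xi_t$ is the objective's gradient or an estimate of it. All results also hold without bias correction, so they cover RMSProp (Tieleman and Hinton, 2012), where $\beta_1=0$.

**Assumption 1** (Primal steps). For some $G>0$ and all $t$,
$$\|\xi_t\|\le G,\qquad 0\le \eta_{t+1}^{-1}-\eta_t^{-1}\le G,\qquad 0\le\epsilon\le G\eta_t.$$

This allows constant steps and the schedules $\eta_t\propto(t+t')^{-q}$ with $0<q\le1$. It implies $\sum_t\eta_t=\infty$. For an infinite schedule that decays to zero, it requires $\epsilon=0$.

We measure infeasibility and complementarity together by the *residual*

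$$\rho_t=\sum_{i\ \text{counted at}\ t}|y_{i,t}|,\qquad\text{where } i \text{ is counted at } t \text{ if } i\in\mathcal E,\ \ y_{i,t}>0,\ \text{ or }\ \lambda_{i,t}>0.\tag{3}$$

To start far from nonlinear constraints, we ramp their levels, as is done with sparsity targets (Wang et al., 2020). Let $\ell=\Pi(c(\theta_1))$ be the initial violation, and feed Adam

$$y_t=c(\theta_t)-\omega_t\ell,\qquad \omega_t=\Big[1-\sum_{k<t}\eta_k\Big]_+.\tag{4}$$

The ramp ends after finitely many steps. If $\theta_1$ is feasible, then $\ell=0$ and there is no ramp.

**Assumption 2** (Regular constraints). The feasible sets of the constraints $c-\omega\ell$, for $\omega\in[0,1]$, have bounded union and satisfy LICQ at all their points.

For a feasible start, this says only that $\mathcal F$ is compact and satisfies LICQ. The ramp and Assumption 2 are used in Theorems 1 and 2 alone.

## 3 Adam as a Dual Optimizer

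While a constraint value changes slowly relative to its size, Adam's step is approximately (Lemma 1)

$$\alpha u_t\approx\underbrace{\frac{\alpha}{|y_t|}\,y_t}_{\text{integral term}}+\underbrace{\frac{\alpha\tau}{|y_t|}\,(y_t-y_{t-1})}_{\text{proportional term}},\qquad \tau=\frac{\beta_2}{1-\beta_2}-\frac{\beta_1}{1-\beta_1}.\tag{5}$$

This is the increment of a PI controller. Its proportional gain is positive exactly when $\beta_1<\beta_2$, and it grows without bound near the constraint boundary. The approximation breaks down where that gain is largest, and the main work of the proofs is to bound what happens there.

### 3.1 Stability

**Setting.** Throughout this subsection, $\alpha>0$ and $\beta_1<\beta_2$ are arbitrary and fixed. The usual defaults of Adam and RMSProp for these parameters qualify.

**Theorem 1** (Feasibility against any bounded objective gradient). *Under Assumption 2, for every $G$ there are $\bar\eta,C>0$ such that every run of Eqs. (2) and (4) satisfying Assumption 1, with $\eta_1\le\bar\eta$ and $\lambda_1=0$, has*
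$$\rho_t\le C\eta_t\quad\text{and}\quad\|\lambda_t\|\le C\qquad\text{for all }t.$$
*Proof.* See Appendix A.3.

The sequence $\xi_t$ may be chosen by an adversary who sees the whole state. The bound therefore holds for every realization of the minibatch noise, and the curvature of $f$ plays no role in it.

To measure optimality, define for $H>0$

$$\varphi(\theta)=\min_{\theta'\in\mathcal F}\big\{f(\theta')+H\|\theta'-\theta\|^2\big\}.\tag{6}$$

Let $\hat\theta$ be a minimizer closest to $\theta$, and let $\Delta(\theta)=\|\hat\theta-\theta\|$. By LICQ, $\hat\theta$ satisfies the KKT conditions exactly, except for a stationarity error of norm $2H\Delta(\theta)$.

**Theorem 2** (Convergence to KKT points). *In the setting of Theorem 1, let $f$ be $C^2$ and $\mathbb E[\xi_t\mid\text{past}]=\nabla f(\theta_t)$. Let $t_0$ be the first step with $\omega_t\ell=0$. There are $H,C>0$, independent of the run, such that for all $T\ge t_0$,*
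$$\sum_{t=t_0}^T\eta_t\,\mathbb E\,\Delta(\theta_t)^2\le C\Big(1+\sum_{t=t_0}^T\eta_t^2\Big).$$
*If $\sum_t\eta_t^2<\infty$, then almost surely every limit point of $(\theta_t)$ is a KKT point of Eq. (1).* *Proof.* See Appendix A.4.

With $\eta_t=T^{-1/2}$, the average of $\mathbb E\Delta^2$ after the ramp is $O(T^{-1/2})$. This is the rate of SGD without constraints (Ghadimi and Lan, 2013).

The next result assumes nothing about the problem away from one solution, and uses no ramp.

**Theorem 3** (Local convergence to every regular minimizer). *Let $f$ be $C^2$, let $\theta^\star$ be a regular minimizer, and run Eq. (2) with $\xi_t=\nabla f(\theta_t)$ and with $\eta_t,\epsilon$ as in Assumption 1. There are $r_0,\bar\eta,C>0$ such that, if*
$$\eta_1\le\bar\eta,\qquad\|\theta_1-\theta^\star\|\le r_0,\qquad\rho_1\le\eta_1^{1/2},\qquad\|\lambda_1\|\le\eta_1^{-1/4},$$
*then*
$$\sup_t\|\theta_t-\theta^\star\|\le C\big(\|\theta_1-\theta^\star\|+\eta_1^{1/4}\big),\qquad\limsup_t\|\theta_t-\theta^\star\|^2\le C\lim_t\eta_t.$$
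*In particular, $\theta_t\to\theta^\star$ if $\eta_t\to0$.* *Proof.* See Appendix A.4.

With $\lambda_1=0$, the allowed starting points include a neighborhood of $\theta^\star$.

**Why does linearization miss this?** Anonymous (2026, Prop. 3) prove that dual RMSProp is linearly unstable at the solution of

$$\min_{\theta\in\mathbb R^2}\ \tfrac14\theta_{(1)}^4-\tfrac\kappa2\theta_{(1)}^2+\tfrac12\theta_{(2)}^2\quad\text{s.t.}\quad\gamma\theta_{(1)}=0,\qquad\kappa,\gamma>0.\tag{7}$$

Their analysis adds a floor to the denominator. Near the fixed point the floor holds the denominator constant, which removes the proportional term of Eq. (5). We do not claim that the fixed point is linearly stable, and the multipliers may oscillate forever. We prove that, without the floor, the resulting motion of the model shrinks with the primal step size.

### 3.2 Transferability

The results above hold at one dual configuration for every problem, but their constants depend on the problem. For linear constraints we can say how they depend on the dual step size. This case needs no ramp and no restriction on the initialization or the primal step size.

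**Theorem 4** (Linear constraints). *Let $c(\theta)=A\theta-b$, where $A$ has independent rows, and let $\beta_1<\beta_2$. There are $a,C>0$, depending only on $A,\beta_1,\beta_2$, such that every run of Eq. (2) with constant step size $\eta$ satisfying Assumption 1 has*
$$\rho_t\le2\Big[\rho_1+\frac{\eta}{2\alpha}\|A^\top\lambda_1\|^2-a\,\alpha\eta\,(t-1)\Big]_++\alpha\eta\,e^{C(1+G/\alpha)}.$$
*Proof.* See Appendix A.3.

**Corollary 1** (The two-dimensional problem). *Run Eq. (2) on Eq. (7) with exact gradients, $\epsilon=0$ and $\beta_1<\beta_2$. For every $\kappa,\gamma,\alpha>0$ and every initialization, $\limsup_t\|\theta_t\|=O(\eta)$ as the constant step size $\eta$ tends to $0$.* *Proof.* See Appendix A.3.

Neither the condition $\beta_1<\beta_2$ nor the exponential can be removed.

**Theorem 5** (Sharpness). *For $S,R\ge0$, consider minimizing $S\theta-R|\theta|$ over $\theta\in\mathbb R$ subject to $\theta=0$. Run Eq. (2) from $\theta_1=\lambda_1=0$, with $\xi_t=S-R\operatorname{sign}\theta_t$, $\epsilon=0$ and any constant $\eta>0$.*

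*(a) If $\beta_1\ge\beta_2$, then for every $\alpha$ there are $S,R$, independent of $\eta$, with $\sup_t|\theta_t|=\infty$. If $\beta_1>\beta_2$, one can take $R=0$.*

*(b) If $\beta_1<\beta_2$, there is $a>0$, depending only on $\beta_1,\beta_2$, such that whenever $G/\alpha$ is large enough, some $S,R$ with $S+R=G$ give $\sup_t|\theta_t|\ge\alpha\eta\,e^{aG/\alpha}$.*

*Proof.* See Appendix A.5.

Theorems 1 and 4 thus hold if and only if $\beta_1<\beta_2$. Errors in the dual step size have asymmetric costs: too large a step costs at most linearly, while too small a step can cost exponentially.

**Why not PI control?** No fixed PI gains $k_I,k_P>0$ satisfy Theorem 1. Take the constraint $\theta=0$ and $\lambda_{t+1}=k_P\theta_t+k_I\sum_{k\le t}\theta_k$. Let $\xi_t=G\cos(\vartheta t)$, where $2-2\cos\vartheta=\eta k_I$. The transfer function from $\xi$ to $\theta$ is
$$-\Big(\frac{\zeta-1}{\eta}+k_P+\frac{k_I\zeta}{\zeta-1}\Big)^{-1},$$
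which equals $-1/k_P$ at $\zeta=e^{\mathrm i\vartheta}$. The steady-state violation has amplitude $G/k_P$, however small $\eta$ is.

## 4 Conclusion

Adam supplies the damping that nonconvex Lagrangian training needs, and it does so on every regular problem exactly when $\beta_1<\beta_2$. Convergence then requires only that the primal step size and $\epsilon$ be small. Tuning the dual step size can still improve the constants greatly, as Theorems 4 and 5 quantify.

The results assume exact constraint values and SGD on the model, and the dependence of the constants on the constraint geometry is not explicit. They do not cover sampled or surrogate constraints, or Adam on the model. In particular, they do not cover the sparsity experiment of Anonymous (2026), where the gates are trained by Adam, tuned dual RMSProp is feasible, and dual Adam is not. Those settings remain open.

## A Proofs

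The letters $C$ and $a$ denote large and small positive constants that may change from line to line. We write $[x]_+=\max(x,0)$.

### A.1 Two Scalar Lemmas

The first lemma describes Adam away from the zeros of its input. The second bounds the total effect of the steps near those zeros.

**Lemma 1** (Adam's step). *Let $\beta=\max(\beta_1,\beta_2)$. There are $K_0,C_0\ge1$, depending only on $\beta_1,\beta_2$, with the following property. Fix one coordinate and one step $t$. Suppose that $\eta,B>0$ and $x,w\in\mathbb R$ satisfy*
$$\epsilon\le B\eta,\qquad|y_{t-k}/\eta-(x-kw)|\le Bk^2\quad(0\le k<t),\tag{8}$$
*and that $|x|\ge K_0(B+|w|)$. Then $u_t$ has the sign of $x$, and*
$$\Big|u_t-\operatorname{sign}x-\tau\frac{w}{|x|}\Big|\le C_0\Big(\frac{w^2}{x^2}+\frac{B}{|x|}+t\beta^t\Big).\tag{9}$$
*Moreover, if $\beta_1\le\beta_2$, then $|u_t|\le U:=(1-\beta_2)^{-1/2}$ for every input sequence.*

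*Proof.* The moments $\hat m_t$ and $\hat v_t$ average $y_{t-k}$ and $y_{t-k}^2$ over $0\le k<t$, with probability weights proportional to $\beta_1^k$ and $\beta_2^k$. These weights have fourth moments bounded uniformly in $t$, and means
$$\tau_{j,t}=\frac{\beta_j}{1-\beta_j}-\frac{t\beta_j^t}{1-\beta_j^t},\qquad j=1,2.$$

By symmetry take $x>0$, and put $q=(B+|w|)/x\le1/K_0$. By Eq. (8), $y_{t-k}/(\eta x)=1-kw/x+O(k^2B/x)$, and this differs from $1$ by at most $k^2q$. Hence
$$\frac{\hat m_t}{\eta x}=1-\tau_{1,t}\frac wx+O\Big(\frac Bx\Big),\qquad\frac{\hat v_t}{(\eta x)^2}=1-2\tau_{2,t}\frac wx+O\Big(\frac Bx+q^2\Big).$$
Both expressions are $1+O(q)$. Also $\epsilon/(\eta x)\le B/x$ and $q^2\le2w^2/x^2+2B/x$. For large $K_0$, expanding the quotient gives $u_t>0$ and Eq. (9). Omitting bias correction multiplies $\epsilon$ by a bounded factor and the quotient by a positive factor $1+O(\beta^t)$, which preserves both conclusions.

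For the last claim, Jensen's inequality gives $\hat m_t^2\le\sum_k\beta_1^ky_{t-k}^2\le v_t/(1-\beta_2)$. Finally, $|m_t|\le|\hat m_t|$ and $v_t\le\hat v_t$. ∎

**Lemma 2** (Steps near zero). *Let $(x_t)$ be a real sequence and $w_t=x_{t+1}-x_t$. Suppose consecutive $w_t$ differ by at most $B>0$ on a finite integer interval $W$. For $K\ge1$, let $Z=\{t\in W:|x_t|\le K(B+|w_t|)\}$. Then*
$$\sum_{t\in Z}(B+|w_t|)\le52K\Big(B|W|+\max_{t\in W}|w_t|\Big).$$

*Proof.* Indices with $|w_t|\le B$ contribute at most $2B$ each. Let $t$ be the first remaining index of $Z$, and write $h=|w_t|>B$. Form the block of indices $t+k\in W$ with $0\le k\le h/(2B)$.

On this block, $w$ has constant sign and magnitude in $[h/2,3h/2]$. Thus $|x_{t+k}|\ge kh/2-2Kh$, whereas $t+k\in Z$ requires $|x_{t+k}|\le5Kh/2$. So only indices with $k\le9K$ lie in $Z$, and the block contributes at most $25Kh$.

Repeat the construction after this block. Every block but the last has at least $h/(2B)$ elements, for its own $h$. The values $h$ therefore sum to at most $2B|W|+\max_W|w_t|$. ∎

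### A.2 Energy Decay

We state the main estimate for abstract sequences. Let $\beta_1<\beta_2$, and let Eqs. (2a) and (2b) produce $\lambda_t$ from an arbitrary signal $y_t\in\mathbb R^n$. Given numbers $\eta_t>0$ and matrices $J_t$ with $n$ rows, set
$$x_t=\frac{y_t}{\eta_t},\qquad w_t=x_{t+1}-x_t,\qquad p_t=J_t^\top\lambda_t,\qquad E_t=\tfrac12\|p_t\|^2+\frac{\alpha\rho_t}{\eta_t}.$$
Given $\Gamma,\sigma>0$ and $Q\ge1$, call step $t$ *admissible* if:

- **(A1)** $\|J_t\|\le\Gamma$ and $\|J_{t+1}-J_t\|\le\Gamma/(1+E_t)$.
- **(A2)** $\|w_t+J_tp_t\|\le Q$.
- **(A3)** $\|J_t^\top\nu\|\ge\sigma\|\nu\|$ for every $\nu$ supported on $\mathcal E\cup\{i:x_{i,t}\ge-(1+E_t)^{5/4}/\alpha\}$.
- **(A4)** $\epsilon\le Q\eta_t$, and $\|y_{t-k}/\eta_t-x_{t-k}\|\le Qk$ for $0\le k<t$.

**Proposition 1** (Energy decay). *There are $a,C>0$, depending only on $\alpha,\beta_1,\beta_2,n,\Gamma,\sigma$, such that if all steps before $T$ are admissible, then*
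$$E_t\le2\,[E_1-a(t-1)]_++e^{CQ}\qquad\text{for all }t\le T.$$

**Proof idea.** At energy $N^2$, the system moves on a time scale of $N$ steps. Over such a window, all error terms together add $O(QN)$ energy. A constraint that crosses zero at speed of order $N$ removes order $N\log N$. A multiplier that reaches zero while its constraint is far from the boundary removes order $N^2$. A concavity argument in the limit $N\to\infty$ shows that one of these two events must occur.

*Proof.* Constants do not depend on $Q$ unless $Q$ is displayed.

**Energy balance.** If $\lambda_{i,t}\ne0$, then $i$ is counted, so $\alpha|x_{i,t}|\le E_t$. Hence (A3) applies to $\lambda_t$:
$$\|\lambda_t\|\le\|p_t\|/\sigma\le\sqrt{2E_t}/\sigma.\tag{10}$$
Write $\lambda_{t+1}=\lambda_t+\alpha\tilde u_t$, so that $|\tilde u_{i,t}|\le|u_{i,t}|\le U$. By (A1) and Eq. (10),
$$p_{t+1}=p_t+\alpha J_t^\top\tilde u_t+O\big((1+E_t)^{-1/2}\big).$$
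Thus $\|p_{t+1}-p_t\|\le C$. Using (A2),
$$\tfrac12\|p_{t+1}\|^2-\tfrac12\|p_t\|^2=\alpha\tilde u_t^\top J_tp_t+O(1)=-\alpha\tilde u_t^\top w_t+O(Q).$$
Let $s_{i,t}=|x_{i,t}|$ if $i$ is counted at $t$, and $s_{i,t}=0$ otherwise. Then
$$E_{t+1}-E_t=\alpha\sum_i\delta_{i,t}+O(Q),\qquad\delta_{i,t}=s_{i,t+1}-s_{i,t}-\tilde u_{i,t}w_{i,t}.\tag{11}$$

By (A1), (A2) and $\|p_{t+1}-p_t\|\le C$, consecutive admissible steps satisfy $\|w_{t+1}-w_t\|\le CQ$. Together with (A4), this gives Eq. (8) for $(x,w,\eta)=(x_{i,t},w_{i,t},\eta_t)$ and some $B=CQ$. We take $B$ large enough to bound the increments of $w$ as well.

**Dissipation.** Fix $K=\max(K_0,2U,2C_0/\tau)\ge2$, and drop the index $i$. Call a step *near* if $|x_t|\le K(B+|w_t|)$, and *far* otherwise. At a near step,
$$\delta_t\le|x_t|+(1+U)|w_t|\le C(B+|w_t|).$$
At a far step, both $x_{t+1}$ and $u_t$ have the sign of $x_t$. There are three cases.

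- *Free:* the constraint is an equality, or $x_t>0$, or $\lambda_{t+1}>0$. The projection is inactive, so $\tilde u_t=u_t$. The constraint is counted at both $t$ and $t+1$; for an inequality with $x_t<0$, this is because $\lambda_t>\lambda_{t+1}>0$. By Eq. (9) and $|w_t|/|x_t|\le1/K$,
$$\delta_t=(\operatorname{sign}x_t-u_t)w_t\le-\frac{\tau w_t^2}{2|x_t|}+C_0B+C_0t\beta^t|w_t|.$$
- *Hit:* an inequality with $x_t<0$ and $\lambda_t>0=\lambda_{t+1}$. Then $\delta_t\le-|x_t|+U|w_t|\le-|x_t|/2$.
- *Idle:* an inequality with $x_t<0$ and $\lambda_t=\lambda_{t+1}=0$. Then $\delta_t=0$.

For an interval $W=\{t_1,\dots,t_2-1\}$ with $t_2\le T$, let $D(W)$ be the sum, over all coordinates, of $\tau w_t^2/(2|x_t|)$ at free steps and $|x_t|/2$ at hits. Summing Eq. (11), and using Lemma 2 and $\sum_tt\beta^t<\infty$, gives
$$E_{t_2}-E_{t_1}\le-\alpha D(W)+C\Big(Q|W|+\max_W\|w_t\|\Big).\tag{12}$$

**Windows.** Set $\Theta=3/(\alpha\sigma)$. For a time $t$ with $N=\sqrt{E_t}\ge Q$, let $t^+=t+\lceil\Theta N\rceil$. Since $p$ has bounded increments, $\|w_k\|\le CN$ for $t\le k<\min(t^+,T)$. So Eq. (12) gives
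$$E_{k'}\le E_k+CQN\qquad\big(t\le k\le k'\le\min(t^+,T)\big).\tag{13}$$
We claim that there is $C_1\ge1$ such that
$$\log N\ge C_1Q\ \text{ and }\ t^+\le T\quad\Longrightarrow\quad E_{t^+}\le E_t-N.\tag{14}$$
Suppose not. Then there is a sequence of runs and windows with $Q/\log N\to0$ and $E_{t^+}>E_t-N$. Along it $N\to\infty$, and Eqs. (12) and (13) give
$$D=o(N\log N),\qquad E_k=(1+o(1))N^2\ \text{ uniformly for }t\le k\le t^+,\tag{15}$$
where $D$ is the dissipation over the window. By (A1), $J_k=J_t+O(1/N)$ on the window.

**The limit.** Pass to a subsequence along which the sets $\mathcal I,\mathcal E$ are fixed, $J_tJ_t^\top$ converges, and each $x_{i,t}/N^2$ converges in $[-\infty,1/\alpha]$.

If this last limit is $-\infty$, then $x_{i,k}/N^2\to-\infty$ throughout the window, since $\|w_k\|\le CN$. By Eq. (15), such a coordinate is never counted, so its multiplier is zero. Discard these coordinates. For large $N$ the others all fall under (A3) at time $t$, so their block $M$ of $\lim J_tJ_t^\top$ satisfies $M\succeq\sigma^2I$.

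By the Arzelà–Ascoli theorem, along a further subsequence,
$$x_{t+\lfloor zN\rfloor}/N^2\to X(z),\qquad\lambda_{t+\lfloor zN\rfloor}/N\to\Lambda(z)$$
uniformly for $z\in(0,\Theta)$, with Lipschitz limits. By (A2), $w_{t+\lfloor zN\rfloor}/N\to-M\Lambda(z)$ uniformly. Hence $\dot X=-M\Lambda$, and $\dot X$ is Lipschitz. We establish two properties of the limit.

*(i) If $X_i(z)=0$, then $\dot X_i(z)=0$.*

Suppose instead that $h=|\dot X_i(z)|>0$. On a fixed neighborhood of $z$ and for large $N$, the increment $w_i$ has constant sign and magnitude in $[hN/2,2hN]$. There $x_i$ passes monotonically through a range $[C'N,a'N^2]$, with $C',a'>0$ independent of $N$. For large enough $C'$, all steps in this range are free. At a far step $|w_i|/|x_i|\le1/2$, so $\log|x_i|$ changes by at most $2|w_i|/|x_i|$. Summing over the range,
$$\sum\frac{w_i^2}{|x_i|}\ge\frac{hN}{2}\cdot\frac12\big(\log N-O(1)\big).$$
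This contradicts Eq. (15).

*(ii) On each component of $\{X_i\ne0\}$ there is a constant $\nu_i\in\{0,\operatorname{sign}X_i\}$ such that $\dot\Lambda_i=\alpha\nu_i$ and $s_i/N^2\to\nu_iX_i$. If $\nu_i=0$, then $\Lambda_i=0$ on the component.*

Take a compact subinterval of positive length. For large $N$ all its steps are far. None is a hit, because a hit would contribute order $N^2$ to $D$. An inequality with $x_i<0$ cannot leave $\lambda_i=0$, because $u_i<0$. So the steps are either all free or all idle.

If they are free, summing Eq. (9) gives $\dot\Lambda_i=\alpha\operatorname{sign}X_i$, and $s_i=|x_i|$. If they are idle, then $\Lambda_i=0$ and $s_i=0$. These two limits of $\lambda_i/N$ are incompatible, so one alternative holds for all large $N$. Any two subintervals lie in a third, so the alternative is the same across the component. This proves (ii).

**Concavity.** Set $\nu_i=0$ where $X_i=0$, and let $V=\nu^\top X\ge0$. By (ii) and Eq. (15),
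$$\tfrac12\Lambda^\top M\Lambda+\alpha V=1\qquad\text{on }(0,\Theta).\tag{16}$$
By (i), both $X_i$ and $\dot X_i$ vanish wherever $\nu_i$ can change. So $\nu_iX_i$ is differentiable, and its derivative $\nu_i\dot X_i$ is Lipschitz.

A Lipschitz function has derivative zero almost everywhere on its zero set. Hence, almost everywhere on $\{X_i=0\}$, both $\ddot X_i$ and the derivative of $\nu_i\dot X_i$ vanish. On $\{X_i\neq0\}$ we have $\nu_i=\dot\Lambda_i/\alpha$. Therefore, almost everywhere,
$$\ddot V=\frac1\alpha\dot\Lambda^\top\ddot X=-\frac1\alpha\dot\Lambda^\top M\dot\Lambda\le-\frac{\sigma^2}{\alpha}\|\dot\Lambda\|^2.$$
So $V$ is concave and nonnegative. It is then either positive on all of $(0,\Theta)$ or identically zero.

If $V>0$, then at each time some $|\dot\Lambda_i|=\alpha$, so $\ddot V\le-\alpha\sigma^2$. This gives $\alpha V(\Theta/2)\ge\alpha^2\sigma^2\Theta^2/8=9/8$, contradicting Eq. (16).

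If $V\equiv0$, then $\nu\equiv0$. By (i) and (ii), at each time and for each $i$, either $\dot X_i=0$ or $\Lambda_i=0$. So $\Lambda^\top M\Lambda=-\Lambda^\top\dot X=0$, again contradicting Eq. (16). This proves Eq. (14).

**Iteration.** Let $N_0=e^{C_1Q}$ and $a=1/(\Theta+1)$. Put $t_1=1$. Let $t_{j+1}=t_j^+$ if $E_{t_j}\ge N_0^2$, and $t_{j+1}=t_j+1$ otherwise.

In the first case, the energy falls by at least $N\ge a(t_{j+1}-t_j)$. In the second, Eq. (12) gives $E_{t_{j+1}}\le e^{C_2Q}$ for a constant $C_2$. By induction,
$$E_{t_j}\le\max\big\{E_1-a(t_j-1),\ e^{C_2Q}\big\}\qquad\text{whenever }t_j\le T.$$
Now let $t\le T$ lie inside a window that starts at $t_j$ with energy $N^2$. By Eq. (13), $E_t\le N^2+CQN$. If $N^2\le e^{C_2Q}$, we are done. Otherwise $E_1-a(t-1)\ge N^2-N$, and $N^2+CQN\le2(N^2-N)+C'Q^2$ completes the proof. ∎

### A.3 Feasibility (Theorems 1 and 4, Corollary 1)

*Proof of Theorem 4.* Replacing $(\lambda,\xi,G,\eta,\alpha)$ by $(\lambda/\alpha,\xi/\alpha,G/\alpha,\alpha\eta,1)$ leaves $\theta_t$ and $\rho_t$ unchanged. So assume $\alpha=1$, and take $J_t=A$. Then (A1) and (A3) hold with constants determined by $A$. Since
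$$w_t+Ap_t=-A(\xi_t+A^\top\tilde u_t),$$
(A2) and (A4) hold with $Q=C(1+G)$. Apply Proposition 1, use $\rho_t\le\eta E_t$, and undo the substitution. ∎

*Proof of Corollary 1.* Let $G$ bound $\|\nabla f\|$ on the box
$$|\theta_{(1)}|\le2|\theta_{1,(1)}|+1,\qquad|\theta_{(2)}|\le|\theta_{1,(2)}|.$$
Theorem 4 applies up to and including the first exit from this box, and gives $\rho_t\le2\rho_1+O(\eta)$. Here $\rho_t=\gamma|\theta_{t,(1)}|$. The second coordinate is multiplied by $1-\eta$ at each step. So for small $\eta$ there is no exit. The second coordinate tends to zero, and Theorem 4 gives $\limsup_t\rho_t=O(\eta)$. ∎

For nonlinear constraints, we verify admissibility near a compact set of regular points.

**Lemma 3** (Admissibility near regular points). *Let $\beta_1<\beta_2$ and $\ell\in\mathbb R^n$, and let $y_t$ be given by Eq. (4). Let $\mathcal K\subset\mathbb R^d\times[0,1]$ be a compact set of pairs $(\theta,\omega)$ such that $\theta$ is feasible and satisfies LICQ for $c-\omega\ell$. For every $G$ and every small enough $r>0$, there are $\bar\eta,a,C>0$ with the following property.*

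*Suppose $\eta_1\le\bar\eta$, $\rho_1\le\eta_1^{1/2}$ and $\|\lambda_1\|\le\eta_1^{-1/4}$. Suppose also that for all $t\le T$, Assumption 1 holds and $(\theta_t,\omega_t)$ is within $r$ of $\mathcal K$. Then, with $J_t=J(\theta_t)$, we have $E_1\le C\eta_1^{-1/2}$ and*
$$E_t\le2[E_1-a(t-1)]_++C\qquad(t\le T+1),$$
$$\|\lambda_{t+1}\|+\|\theta_{t+1}-\theta_t\|/\eta_t\le C\sqrt{1+E_t}\qquad(t\le T).$$

*Proof.* By compactness and LICQ, there is $\sigma>0$ such that the following holds for all small $r$. At every pair within $r$ of $\mathcal K$, the gradients of the equalities and of the inequalities with $c_i(\theta)-\omega\ell_i\ge-r$ have least singular value at least $\sigma$. Indeed, a sequence of failures with $r,\sigma\to0$ would accumulate at a point of $\mathcal K$ violating LICQ. Within $2r$ of $\mathcal K$, the map $c$ and its first two derivatives are bounded. This gives the bound on $E_1$.

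Consider a step $t\le T$ at which
$$\eta_t(1+E_t)^{3/2}\le1.\tag{17}$$
For small $\bar\eta\le1$ we have $\eta_t(1+E_t)^{5/4}/\alpha\le\eta_t^{1/6}/\alpha\le r$. This gives (A3), and hence Eq. (10).

Next, $\theta_{t+1}-\theta_t=-\eta_t(p_t+O(1))$. Together with Eq. (10), this proves the last bound of the lemma. By Eq. (17), the step has length at most $C\eta_t^{2/3}\le r/2$, and also at most $C/(1+E_t)$. This gives (A1).

By Taylor's theorem and $|\omega_{t+1}-\omega_t|\le\eta_t$,
$$(y_{t+1}-y_t)/\eta_t=-J_tp_t+O(1)+O\big(\eta_t(1+E_t)\big)=-J_tp_t+O(1).$$
The signal is bounded and $1/\eta_t$ changes by at most $G$ per step, so (A2) and (A4) follow. The resulting $\Gamma$ and $Q$ do not depend on $\bar\eta$.

It remains to prove Eq. (17), which we do by induction. If all earlier steps are admissible, Proposition 1 gives $1+E_t\le C\eta_1^{-1/2}$. The left side of Eq. (17) is then at most $C\eta_1^{1/4}$, which is below $1$ for small $\bar\eta$. So every step $t\le T$ is admissible, and Proposition 1 gives the energy bound. ∎

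*Proof of Theorem 1.* Let $\mathcal K$ consist of all pairs $(\theta,\omega)$ with $\theta$ feasible for $c-\omega\ell$. It is compact by Assumption 2 and contains $(\theta_1,1)$. Also $E_1=0$. Lemma 3 therefore gives both bounds up to and including the first time that $(\theta_t,\omega_t)$ is farther than $r$ from $\mathcal K$.

For small $\bar\eta$, the distance at that time lies in $[r,2r]$. On the compact set of pairs at such distances, the violation of $c-\omega\ell$ is bounded below by a positive constant. This contradicts $\rho_t\le C\bar\eta$ for small $\bar\eta$, so no such time exists. ∎

### A.4 Optimality (Theorems 2 and 3)

We use the error bound of Robinson (1976): if LICQ holds at $\bar\theta\in\mathcal F$, then $\operatorname{dist}(\theta,\mathcal F)\le C\|\Pi(c(\theta))\|$ for all $\theta$ near $\bar\theta$. If $\mathcal F$ is compact and satisfies LICQ everywhere, compactness extends this bound to any bounded set. Without a ramp, $\|\Pi(c(\theta_t))\|\le\rho_t$.

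The next lemma adapts the envelope argument of Davis and Drusvyatskiy (2019).

**Lemma 4** (Descent of the envelope). *Let $\mathcal Y\subset\mathcal F$ be compact, nonempty and contained in a closed ball $\mathcal B$. Let $H>0$ bound $\|\nabla^2_\theta\mathcal L\|$ for $\theta\in\mathcal B$ and $\|\lambda\|\le C_1$. Define $\varphi$ and $\Delta$ by Eq. (6), with $\mathcal Y$ in place of $\mathcal F$. Consider a step with $\omega_t\ell=0$, $\eta_t\le1$, and an unbiased gradient $\xi_t$ of norm at most $G$. Suppose that surely*
$$\theta_t,\theta_{t+1}\in\mathcal B,\qquad\|\lambda_{t+1}\|\le C_1,\qquad\rho_{t+1}+\operatorname{dist}(\theta_t,\mathcal Y)\le C_1\eta_t.$$
*Then*
$$\mathbb E[\varphi(\theta_{t+1})\mid\text{past}]\le\varphi(\theta_t)-H^2\eta_t\Delta(\theta_t)^2+C\eta_t^2.\tag{18}$$

*Proof.* Let $\hat\theta$ be a closest minimizer for $\theta_t$, and write $\Delta=\Delta(\theta_t)$. The multiplier $\lambda_{t+1}$ is determined before $\xi_t$ is drawn. Using $\hat\theta$ as a candidate in $\varphi(\theta_{t+1})$ gives
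$$\mathbb E[\varphi(\theta_{t+1})\mid\text{past}]\le\varphi(\theta_t)+2H\eta_t\big\langle\hat\theta-\theta_t,\nabla_\theta\mathcal L(\theta_t,\lambda_{t+1})\big\rangle+C\eta_t^2.$$
By Taylor's theorem, the inner product is at most
$$f(\hat\theta)-f(\theta_t)+\lambda_{t+1}^\top c(\hat\theta)-\lambda_{t+1}^\top c(\theta_t)+\tfrac H2\Delta^2.$$
We bound these terms in turn.

- Comparing with the point of $\mathcal Y$ nearest to $\theta_t$ gives $f(\hat\theta)+H\Delta^2=\varphi(\theta_t)\le f(\theta_t)+C\eta_t$.
- Feasibility of $\hat\theta$ gives $\lambda_{t+1}^\top c(\hat\theta)\le0$.
- We have $|\lambda_{t+1}^\top c(\theta_{t+1})|\le C_1\rho_{t+1}$ and $\|\theta_{t+1}-\theta_t\|\le C\eta_t$. So $|\lambda_{t+1}^\top c(\theta_t)|\le C\eta_t$.

The inner product is thus at most $-H\Delta^2/2+C\eta_t$, which proves Eq. (18). ∎

*Proof of Theorem 2.* By the proof of Theorem 1, the iterates stay in a fixed ball. By Theorem 1 and the error bound, Lemma 4 applies with $\mathcal Y=\mathcal F$ at every $t\ge t_0$. Since $\varphi$ is bounded on the ball, summing Eq. (18) gives the first claim.

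If $\sum_t\eta_t^2<\infty$, it follows that $\sum_t\eta_t\Delta(\theta_t)^2<\infty$ almost surely. Fix such a run, and suppose that a limit point $\bar\theta$ has $\Delta(\bar\theta)>0$. The set of minimizers in Eq. (6) has a closed graph and lies in a compact set, so $\Delta$ is lower semicontinuous. Hence $\Delta\ge a>0$ on a ball of some radius $2h$ around $\bar\theta$.

The iterates come within $h$ of $\bar\theta$ at arbitrarily late times. Since $\|\theta_{t+1}-\theta_t\|\le C\eta_t$ and $\sum_t\eta_t=\infty$, after each such time they stay in the larger ball for steps whose sizes sum to at least $h/C$. So every tail of $\sum_t\eta_t\Delta(\theta_t)^2$ is at least $a^2h/C$, a contradiction. Hence $\Delta(\bar\theta)=0$, and $\bar\theta$ is a KKT point. ∎

*Proof of Theorem 3.* Enlarge $G$ so that it bounds $\|\nabla f\|$ near $\theta^\star$. Apply Lemma 3 with $\ell=0$ and $\mathcal K=\{\theta^\star\}\times[0,1]$. Let $\mathcal Y$ be the part of $\mathcal F$ within distance $r$ of $\theta^\star$, and write $f^\star=f(\theta^\star)$.

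Take $r$ small enough that the error bound holds within $r$ of $\theta^\star$, and that $f(\theta')-f^\star\ge\mu\|\theta'-\theta^\star\|^2$ on $\mathcal Y$ for some $\mu>0$. This quadratic growth is the standard consequence of second-order sufficiency (Bertsekas, 2016). Choose $C_1$ from the error bound and the bounds that Lemma 3 gives once $a(t-1)\ge E_1$. Define $H,\varphi,\Delta$ as in Lemma 4, with $\mathcal B$ the ball of radius $2r$ around $\theta^\star$.

**The envelope near $\theta^\star$.** For every $\theta$,
$$a\|\theta-\theta^\star\|^2\le\mu\|\hat\theta-\theta^\star\|^2+H\Delta(\theta)^2\le\varphi(\theta)-f^\star\le H\|\theta-\theta^\star\|^2.\tag{19}$$
So if $\theta$ is close to $\theta^\star$, then $\hat\theta$ is too, and $\Delta(\theta)$ is small. In that case $\hat\theta$ satisfies the KKT conditions of Eq. (1), with some multiplier $\hat\lambda$ and stationarity error $2H\Delta(\theta)$.

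By LICQ, $\hat\lambda$ is close to the multiplier $\lambda^\star$ of $\theta^\star$. Strict complementarity then forces $\hat\theta$ and $\theta^\star$ to have the same active set. By LICQ and second-order sufficiency, the KKT equations on this active set have an invertible Jacobian at $(\theta^\star,\lambda^\star)$. The inverse function theorem gives $\|\hat\theta-\theta^\star\|\le C\Delta(\theta)$. Also,
$$f(\hat\theta)-f^\star=\mathcal L(\hat\theta,\lambda^\star)-\mathcal L(\theta^\star,\lambda^\star)\le C\|\hat\theta-\theta^\star\|^2.$$
Hence there is $r_1\le r/2$ such that
$$\varphi(\theta)-f^\star\le C\Delta(\theta)^2\qquad\text{whenever }\|\theta-\theta^\star\|\le r_1.\tag{20}$$

**The run.** By Lemma 3, the energy is $O(\eta_1^{-1/2})$ throughout and is $O(1)$ from some time $t_1=O(\eta_1^{-1/2})$ on, as long as the iterates stay within $r$ of $\theta^\star$. Up to time $t_1$ they move by at most
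$$C\eta_1^{-1/2}\cdot\eta_1\cdot\eta_1^{-1/4}=C\eta_1^{1/4}.$$
So for small $r_0$ and $\bar\eta$, they stay within $r_1$ of $\theta^\star$ until $t_1$.

Let $e_t=\varphi(\theta_t)-f^\star$. Consider $t\ge t_1$, and suppose the iterates have stayed within $r_1$ of $\theta^\star$ so far. Then $\operatorname{dist}(\theta_t,\mathcal Y)=\operatorname{dist}(\theta_t,\mathcal F)\le C\eta_t$, and Eqs. (18) and (20) give
$$e_{t+1}\le(1-a\eta_t)e_t+C\eta_t^2.$$
Thus $e_{t+1}\le\max(e_{t_1},C\eta_1/a)$. By Eq. (19), this gives the first claimed bound at time $t+1$. For small $r_0$ and $\bar\eta$, that bound keeps $\theta_{t+1}$ within $r_1$ of $\theta^\star$. The recursion therefore holds for all $t\ge t_1$. Since $\sum_t\eta_t=\infty$, it yields $\limsup_te_t\le(C/a)\lim_t\eta_t$, and Eq. (19) gives the second bound. ∎

### A.5 Sharpness (Theorem 5)

*Proof of Theorem 5.* As in the proof of Theorem 4, rescale so that $\alpha=1$. Constants now depend only on $\beta_1,\beta_2$. Put $x_t=\theta_t/\eta$, $p_t=\lambda_t+S$ and $E_t=p_t^2/2+|x_t|$. Then $E_1=S^2/2$, and
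$$p_{t+1}=p_t+u_t,\qquad w_t:=x_{t+1}-x_t=-p_{t+1}+R\operatorname{sign}x_t.$$
These give the exact balance
$$E_{t+1}-E_t=\big(|x_{t+1}|-|x_t|-u_tw_t\big)+R\,u_t\operatorname{sign}x_t-\tfrac12u_t^2.\tag{21}$$

**Bounded steps at high energy.** The bound $U$ of Lemma 1 is unavailable when $\beta_1>\beta_2$. We show that there is a constant $U_1$ with the following property, where $B=1+U_1+2R$ and $E_*=(B+R)^2$: if $E_k\ge E_*$ for all $k\le t$, then $|u_k|\le U_1$ for all $k\le t$.

We argue by induction, starting from $u_1=0$. The earlier steps satisfy $|w_k-w_{k-1}|\le B$, so
$$|x_{t-k}|\le|x_t|+k|w_{t-1}|+Bk^2.$$
Let $h=|x_t|+|w_{t-1}|$. Since $E_t\ge E_*$, we have $h\ge|x_t|+|p_t|-R\ge B$. Thus $|\hat m_t|\le C\eta h$. On the other hand,
$$\sqrt{v_t}\ge\eta\sqrt{\beta_2(1-\beta_2)}\,\max(|x_t|,|x_{t-1}|)\ge a\eta h.$$
These two constants do not depend on $B$, so $U_1=C/a$ closes the induction. In particular, Eq. (8) holds at step $t$ with $(x,w)=(x_t,w_t)$.

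**Shape of a window.** Suppose $E_k\ge E_*$ for all $k\le t$. Let $N=\sqrt{E_t}$ and $t^+=t+\lceil4N\rceil$. Consider any sequence of such situations with $N/(1+R)\to\infty$, and stop each path at $t^+$ or when its energy first falls below $E_*$.

As in Appendix A.2, the paths $(x/N^2,p/N)$, with time divided by $N$, converge uniformly along a subsequence to Lipschitz limits $(X,P)$. These satisfy $\dot X=-P$. By Lemma 1, they satisfy $\dot P=\operatorname{sign}X$ wherever $X\ne0$. Almost everywhere on $\{X=0\}$ we have $P=-\dot X=0$. So $P^2/2+|X|$ has derivative zero almost everywhere, and it equals $1$.

The energy therefore stays $(1+o(1))N^2$, and for large $N/(1+R)$ it does not fall below $E_*$. The limit $X$ consists of parabolic arcs whose zeros are $2\sqrt2$ apart. The set $\{|X|\le1/4\}$ meets $[0,4]$ in at most two intervals, at least one of which is a complete crossing. On this set $|P|\ge\sqrt{3/2}$, and everywhere $|P|\le\sqrt2$.

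Consequently there is $K_1$ such that, whenever $N\ge K_1(1+R)$, the following hold on the window:

- $E_k\ge E_*$, $|w_k|\le2N$ and $B\le N$.
- $|x_k|\ge N^2/5$ outside at most two intervals, on each of which $w_k$ has constant sign and $|w_k|\ge N$.
- On one of these intervals, $x_k$ traverses $[-N^2/5,N^2/5]$.

We take $K_1$ large enough that $N\ge K_1(1+R)$ also implies $N^2\ge E_*$, and enlarge it below as needed.

**Energy gain.** At most $C$ steps of the window have $|x_k|\le3K_0N$. Each contributes at least $-CN$ to the first term of Eq. (21). Let $\sum'$ denote summation over the other steps, where Lemma 1 applies. On each side of a crossing, their values $|x_k|$ are at least $N,2N,3N,\dots$ in order. Using also the complete crossing for the lower bound,
$${\sum}'\frac1{x_k^2}\le\frac C{N^2},\qquad{\sum}'\frac1{|x_k|}\le\frac{C\log N}{N},\qquad aN\log N\le\Sigma:={\sum}'\frac{w_k^2}{|x_k|}\le CN\log N.$$
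By Eq. (9), the three terms of Eq. (21), summed over the window, are at least
$$-\tau\Sigma-CN-CB\log N,\qquad R(4N-C\log N),\qquad-CN,$$
respectively. Since $B\le C(1+R)$, for large $K_1$ there is a constant $C_3$ with
$$E_{t^+}-E_t\ge(R-C_3)N-\tau\Sigma.\tag{22}$$

**The three regimes.** Take $S\ge2K_1(1+R)$, so that Eq. (22) applies at $t=1$. It keeps applying to consecutive windows as long as the energy increases over each.

- If $\beta_1>\beta_2$, then $\tau<0$. Take $R=0$ and $S$ large. Every window gains at least $N$.
- If $\beta_1=\beta_2$, then $\tau=0$. Take $R=C_3+1$. Again every window gains at least $N$.
- If $\beta_1<\beta_2$, take $S=2K_1(1+R)$ and choose $R$ so that $S+R=G$. Every window gains at least $N$ until $C\tau\log N>R-C_3-1$. So $\sup_tE_t\ge e^{aG}$ for large $G$.

Finally, let $\bar x=\sup_t|x_t|$. Then $|p_{t+1}|\le2\bar x+R$, so
$$\sup_tE_t\le\max\big\{S^2/2,\ (2\bar x+R)^2/2+\bar x\big\}.$$
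In the first two regimes this forces $\bar x=\infty$, which proves (a). In the third it forces $\bar x\ge e^{aG}$ for large $G$ and a smaller $a$. Undoing the rescaling proves (b). ∎
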